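# The Price of a Wrong Prior in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, a learner must keep her loss small while seeing only indirect feedback. Vanchinathan, Bartók and Krause give the learner an ellipsoid that is assumed to contain the opponent's outcome distribution. We ask how much she can gain from this prior while staying protected against its being wrong. We consider finite, non-degenerate, globally observable games with an iid opponent. We prove that keeping the regret below $B$ on the ellipsoid forces worst-case regret of order $V_T+TB^{-\gamma}$, where $V_T$ is the minimax regret and $\gamma$ depends on the game and the ellipsoid. For every attainable $B\ge2$, this bound is tight up to logarithmic factors.

Our main result determines exactly which exponents occur when the prior recommends a single action. Those below one are
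$$\tfrac12,\ \tfrac23,\ \tfrac34,\ \tfrac67,\ \tfrac78,\ \tfrac{14}{15},\ \tfrac{15}{16},\ \dots$$
In contrast, every rational number $\gamma\ge2$ occurs, even in locally observable games. Dynamic pricing with four prices already has a prior with exponent $3/4$.

## 1 Introduction

Partial monitoring is a repeated game between a learner, who picks actions, and an opponent, who picks outcomes. Each action–outcome pair determines a loss, which stays hidden, and a feedback symbol, which is revealed. In *dynamic pricing*, for example, a seller sees whether a customer accepted the posted price but never sees the customer's valuation. The learner is judged by her *regret*, the loss she accumulates in excess of the best fixed action.

Vanchinathan, Bartók and Krause [1] added prior information to the stochastic version of this game. Their algorithm BPM starts from an ellipsoid of candidate outcome distributions. If the ellipsoid contains the truth and the game is locally observable, they bound the regret over $T$ rounds by $\widetilde O(\sqrt T)$. When the ellipsoid misses the truth, their experiments show linear regret.

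Either guarantee can be improved on its own. Ignoring the prior removes the linear regret. If one action is optimal throughout the ellipsoid, always playing it gives zero regret whenever the prior is right. The question is how far both can be improved together: if the regret must be at most $B$ when the prior is right, how small can it be when the prior is wrong?

Two answers are easy to anticipate. If checking the prior costs a constant per observation, the learner can check it to accuracy $B^{-1/2}$ and risks regret $T/\sqrt B$. If checking gets cheaper as the decision gets closer, as in bandits, she risks $T/B$. Since finite games have only four minimax rates, one might expect the list to end here. We show that it is infinite, and we describe it exactly.

**Related work** Bartók et al. [2] classified finite stochastic games by their minimax rates $0$, $\sqrt T$, $T^{2/3}$ and $T$. Kirschner et al. [3] obtained the same four rates under convex constraints that are known to be correct. Lattimore [4] found other minimax exponents by allowing infinitely many outcomes or changing the notion of regret.

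Two results are closest to ours. Lattimore [5] showed that in $N$-armed bandits, regret $B$ against a favored arm forces regret of order $TN/B$ against another arm (Koolen [6] studied the full-information case). Bartók et al. [7] showed that the algorithm CBP has regret $\widetilde O(T^{2/3})$ in globally observable games, and $\widetilde O(\sqrt T)$ on any set whose closure avoids the boundaries that are not locally observable. We treat general feedback, all attainable budgets, and ellipsoids that touch such boundaries. In the language of algorithms with predictions [8], we compute a consistency–robustness trade-off.

Our lower bound uses a two-point modulus in the tradition of Donoho and Liu [9] and Cai and Low [10]. Ma et al. [11] use a related quantity, which also prices information in units of regret, to study confidence intervals in bandits.

**Our contributions** For non-degenerate, globally observable games and ellipsoidal priors, we determine the trade-off up to logarithmic factors (Theorem 1). For priors that recommend one action, we characterize the possible exponents by an arithmetic rule, both over all such games and over the locally observable games of [1] (Theorem 2). For every exponent that the rule allows, we construct a game attaining it. For all other priors, robustness either is free or costs $T/\sqrt B$.

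## 2 Problem setup

A game has $N$ actions, $M$ outcomes, a loss matrix with rows $\ell_1,\dots,\ell_N$, and a feedback table $H$. Outcomes are drawn iid from an unknown $p^*$ in the probability simplex $\Delta$. The horizon $T\ge2$ is known. Interiors and balls are taken in the hyperplane $\sum_m p_m=1$, and $\|\cdot\|$ is the 1-norm.

The *gap* of action $k$, and the regret of a learner who plays $I_1,\dots,I_T$, are
$$g_k(p)=\ell_k^\top p-\min_j\ell_j^\top p,\qquad R_T(p)=\mathbb E_p\sum_{t=1}^Tg_{I_t}(p).$$
The constants $c,C>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on the game and the prior.

**Definition 1** (Cells and observability [2]). The *cell* of action $k$ is $\mathcal C_k=\{p\in\Delta:g_k(p)=0\}$. Two actions are *neighbors* if their cells intersect in dimension $M-2$. A *signal* of $k$ is the indicator vector $s$ of the outcomes that produce a given symbol in row $k$ of $H$. We write $s(p)=s^\top p$.

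Neighbors $i,j$ are *locally observable* if $\ell_i-\ell_j$ lies in the span of their signals. A game is locally observable if all its neighbors are. It is *globally observable* if $\ell_i-\ell_j$ lies in the span of all signals whenever $\mathcal C_i$ and $\mathcal C_j$ are nonempty.

As in [1], we consider *non-degenerate* games: every nonempty cell has an interior, and no two actions share a nonempty cell. Consequently, in the interior of a cell all other actions have positive gap. We call a game *regular* if it is non-degenerate, globally observable and has at least two nonempty cells. The last two conditions exclude only games with linear or zero minimax regret.

**Definition 2** (Prior [1]). Given $p_0\in\Delta$ and a positive definite $\Sigma_0$, let $E$ be the ellipsoid $\{p:\sum_mp_m=1,\ \|p-p_0\|_{\Sigma_0^{-1}}\le1\}$. The *prior* is $K=E\cap\Delta$.

An action is a *core* action if its cell meets $\operatorname{int}K$. The cells of the core actions cover $K$. The prior is *decisive* if it lies in a single cell, or equivalently if there is only one core action.

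Let $V_T(K)=\inf\sup_{p\in K}R_T(p)$, where the infimum is over learners, and let $V_T=V_T(\Delta)$. Regular games have $V_T=O(T^{2/3})$, and locally observable ones have $V_T=\widetilde O(\sqrt T)$ ([2]; [12, Chapter 37]). Our object of study is
$$W_T(B)=\inf\Big\{\sup_{p\in\Delta}R_T(p)\ :\ \text{learners with }\sup_{p\in K}R_T(p)\le B\Big\}.$$

We measure the information in action $k$ by the squared Hellinger distance $h_k^2(p,q)=\sum_s(\sqrt{s(p)}-\sqrt{s(q)})^2$, summed over the signals of $k$. It is jointly convex and at most 2. With $0/0=0$, it satisfies
$$h_k^2(p,q)\le\sum_s\frac{s(p-q)^2}{s(p+q)}\le2h_k^2(p,q).\tag{1}$$
In particular, $|s(p-q)|\le2h_k(p,q)$.

**Definition 3** (Modulus). Let $\omega(B)$ be the supremum of $g_i(q)$ over core actions $i$ and points $p\in K\cap\mathcal C_i$, $q\in\Delta$ such that
$$h_k^2(p,q)\le g_k(p)/B\quad\text{for every action }k.$$

Finally, we record how curvature enters. Let $z\in\partial E$, and let $\psi$ be a nonzero affine function on the hyperplane with $\psi(z)=0$ and $\psi\ge0$ on $E$. Since $E$ lies between two Euclidean balls tangent to it at $z$, there is a constant $C_E$ such that
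$$p\in E\ \Longrightarrow\ \|p-z\|^2\lesssim\psi(p),\qquad C_E\|p-z\|^2\le\psi(p)\ \Longrightarrow\ p\in E.\tag{2}$$

## 3 An algorithm that checks its prior

The algorithm keeps the part of the prior that is consistent with the data. It explores as long as it can afford to under every distribution in that part. If the part becomes empty, it switches to a *prior-free* learner, meaning any fixed learner with worst-case regret at most $2V_T$.

### 3.1 Update rule

Let $n_k$ be the number of plays of $k$ before round $t$, and let $\hat\nu_k(s)$ be the empirical frequency of its signal $s$. Put $\beta=\log N+(M+2)\log(T+1)$ and
$$D_t=\Big\{p\in\Delta:\ n_k\sum_s\big(\sqrt{\hat\nu_k(s)}-\sqrt{s(p)}\big)^2<\beta\ \text{ for all }k\text{ with }n_k>0\Big\}.$$
The set $K_t=D_t\cap\operatorname{int}K$ is open and convex.

### 3.2 Selection rule

Let $m=T$ if the game is locally observable, and $m=\lceil T^{2/3}\rceil$ otherwise. Given a budget $A$, action $k$ is *feasible* if both of the following hold:

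1. $(n_k+1)\,g_k(p)\le A$ for every $p\in K_t$.
2. Either $k$ is a core action or $n_k<m$.

---
**Algorithm 1**

**input:** the game, $K$, $T$, $A$

**for** $t=1,\dots,T$:

- If $K_t=\emptyset$, start the prior-free learner and follow it to the end.
- Otherwise, play a feasible action with the smallest count $n_k$ and record its feedback.

---

The least-played rule is that of BPM-Least [1], and the cap $m$ is similar to one in CBP [7].

## 4 Analysis

Our first theorem shows that a single exponent governs the trade-off. We use the convention $B^{-\infty}=0$.

**Theorem 1.** *For every regular game and every prior, there is an exponent $\gamma\in[\frac12,\infty]$ such that $\omega(B)\asymp B^{-\gamma}$ for all large $B$. For all $T\ge2$ and $B\ge\max\{2,V_T(K)\}$,*
$$W_T(B)\ \ge\ c\,\big(V_T+TB^{-\gamma}\big),\qquad W_T(CB\log T)\ \le\ C\,\big(V_T\log T+TB^{-\gamma}\big).$$
*The upper bound is attained by Algorithm 1 or by the prior-free learner.*

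The next definition describes the possible exponents.

**Definition 4** (Ladder). A *ladder with top* $\gamma>0$ is a finite set $X\subset(\gamma/2,\gamma]$ containing $\gamma$ in which every $x\in X$ can be written as
$$x=\frac{1+a+b}{2}\qquad\text{with }a,b\in X\cup\{0,\gamma/2\}.$$
Let $\Gamma$ be the set of tops of ladders. Let $\Gamma_1$ be the set of tops of ladders contained in $[1,\infty)$.

For example, $\{\frac12,\frac34\}$, $\{\frac57,\frac67\}$ and $\{1,\frac43\}$ are ladders. The operation $(1+a+b)/2$ also generates the fusible numbers [13], but ladders allow circular definitions and may refer to half of their own top.

**Theorem 2.**

*(a) The exponents of decisive priors in regular games are exactly the elements of $\Gamma\cup\{\infty\}$.*

*(b) The exponents of decisive priors in regular, locally observable games are exactly the elements of $\Gamma_1\cup\{\infty\}$.*

*(c) For a prior that is not decisive in a regular game, either $\gamma=\frac12$, or $TB^{-\gamma}\lesssim V_T$ throughout the range of Theorem 1. The second alternative always holds in locally observable games.*

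**Proposition 3.** *All elements of $\Gamma$ are rational, and*
$$\Gamma\cap(0,1)=\Big\{1-\frac1{2^k}:k\ge1\Big\}\cup\Big\{1-\frac1{2^k-1}:k\ge2\Big\}.$$
*The two smallest elements of $\Gamma_1$ are $1$ and $4/3$. Every rational number $\gamma\ge2$ belongs to $\Gamma_1$.*

These results say how far the guarantee of [1] can be improved. In a regular, locally observable game, only a decisive prior can lower the order $\sqrt T$ (Lemma 6). Suppose the learner must keep regret $\widetilde O(\sqrt T)$ when such a prior is wrong. If $\gamma<\infty$, her best guarantee when it is right is $\widetilde\Theta(T^{1/(2\gamma)})$. This can be $T^{1/2}$, so that the prior is worthless. It can be $T^{3/8}$, but nothing in between. It can also be $T^r$ for any rational $r\in(0,\frac14]$.

The constructions for Theorem 2 are in Section 5, and the remaining proofs are in the appendices. Informally, an action with gap $B^{-a}$ can be played $B^{1+a}$ times. A signal of probability $B^{-b}$ is then measured to accuracy $B^{-(1+a+b)/2}$. An error of that size can in turn hide the gap of another action, or the probability of another signal, and so the rule feeds into itself. The term $\gamma/2$ comes from curvature: within distance $B^{-\gamma}$ of a tangent plane, an ellipsoid has width $B^{-\gamma/2}$. The main work is to prove that nothing else can happen.

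## 5 Examples

In each example we find the exponent by computing $\omega$.

### 5.1 Dynamic pricing

Take the pricing game of [1] with four prices and penalty 2 for a lost sale. Price $k$ reveals a Bernoulli variable with mean $F_k=p_k+\dots+p_4$, and
$$\ell_k^\top p=2(1-F_k)+\sum_{j>k}F_j.$$
The game is regular, because price $k$ is uniquely optimal under the point mass at $k$ and the signals span $\mathbb R^4$.

At $z=(\frac15,\frac25,0,\frac25)$, the four expected losses are $\frac85,\frac65,\frac85,\frac65$. Put $\psi=4F_4-2F_2$, so that $(\ell_2-\ell_4)^\top p=\psi(p)+p_3$. Let $E\subset\{\psi\ge0\}$ be a small ellipsoid, centered in $\Delta$ and tangent to $\{\psi=0\}$ at $z$. Then $K\subset\mathcal C_4$, and prices 1 and 3 have gaps bounded away from zero on $K$.

**Upper bound on $\omega$** Let $(p,q)$ be as in Definition 3, with $y=g_4(q)>0$. Prices 4 and 3 give $F_4(p)=F_4(q)$ and $|p_3-q_3|\lesssim B^{-1/2}$. For $d=\psi(p)-\psi(q)$, price 2 gives $d^2\lesssim(\psi(p)+p_3)/B$.

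For large $B$, the point $q$ is close to $p$, so only price 2 can beat price 4 at $q$. Hence $d=\psi(p)+q_3+y$. It follows that $d^2\lesssim(d+B^{-1/2})/B$, and so $y\le d\lesssim B^{-3/4}$.

**Lower bound on $\omega$** Keep $F_4=\frac25$. For a small constant $\eta$, define $p$ and $q$ by
$$p_3=\eta B^{-1/2},\qquad q_3=0,\qquad\psi(p)=-\psi(q)=\eta B^{-3/4}.$$
Then $p\in K$ by (2). Also $h_1=h_4=0$, $h_3^2\le C\eta^2/B$ and $h_2^2\le C\eta^2B^{-3/2}$. For small $\eta$ the pair satisfies Definition 3, and $g_4(q)\ge\eta B^{-3/4}$.

Thus $\gamma=3/4$. For a seller who insists on worst-case regret $\widetilde O(T^{2/3})$, the best possible guarantee under this prior is $\widetilde\Theta(T^{4/9})$.

### 5.2 A game for every ladder

Fix a ladder $X$ with top $\gamma$. For each $x\in X$, fix a representation $2x=1+a+b$ with $a\ge b$. Note that $b<x$.

**Outcomes** A *node* is a pair $v=(x,n)$ with $x\in X\cup\{0,\gamma/2\}$ and $n\in\{0,1\}$. Its *level* is $e_v=x$. A node with $x\in X$ is a *rung*, and its parents are $a(v)=(a,1-n)$ and $b(v)=(b,n)$. The nodes $v,a(v),b(v)$ are distinct. Let $\star=(\gamma,0)$.

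Each rung $v$ has two outcomes, $v^+$ and $v^-$. Every other node has one outcome. There are three further outcomes $o_1,o_2,o_3$. Write $\mu_v(p)$ for the total probability of the outcomes of node $v$, and put $\xi(p)=p(o_1)-p(o_2)$. Sums over $v$ below range over rungs.

**Actions** Choose distinct positive numbers $\lambda_v$, one for each rung.

| Action | Expected loss | Feedback |
|---|---|---|
| default | $0$ | the outcome, with each pair $v^+,v^-$ merged |
| rival | $f=\xi+\sum_vp(v^+)-p(\star^-)$ | its own loss if $X\subset[1,\infty)$, and a constant symbol otherwise |
| probe $v$, for each rung | $\lambda_v\xi+\lambda_v^2\mu_{a(v)}$ | which of five sets contains the outcome |

The five sets for probe $v$ are $\{o_1\}$; $\{o_2\}$; the outcomes of $a(v)$; the outcomes of $b(v)$ together with $v^+$; and all remaining outcomes.

**The game is regular** The signals of the default and the probes span $\mathbb R^M$. For non-degeneracy, it suffices that each action is uniquely optimal somewhere. The default is uniquely optimal at the point mass on $o_1$, and the rival at the point mass on $\star^-$.

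For probe $v$, give weight $\epsilon$ to node $a(v)$, weight $2\lambda_v\epsilon$ to $o_2$, and weight 1 to every other node. Use the $+$ outcome of each rung. Before normalization, a probe $u$ with $a(u)=a(v)$ has loss $\epsilon((\lambda_u-\lambda_v)^2-\lambda_v^2)$. This is negative and uniquely smallest at $u=v$. For small $\epsilon$, all other actions have nonnegative loss.

If $X\subset[1,\infty)$, every action reveals its own loss, so the game is also locally observable.

**The prior** Let $z$ be uniform on $o_1,o_2,o_3$ and the two outcomes of level 0. Put $\psi=\xi-2\sum_vp(v^-)$. Pick $p_0\in\Delta$ with $\psi(p_0)>0$. Let $E$ be an ellipsoid centered at $p_0$ and tangent to $\{\psi=0\}$ at $z$, which exists as an affine image of a ball. On $K$ we have $\xi\ge\psi\ge0$ and $f\ge\psi\ge0$. Hence the default is optimal throughout $K$, and the prior is decisive.

**Lower bound on $\omega$** Start from $z$. Put mass $\eta B^{-e_v}$ on every node of positive level, using $v^+$ for rungs, and add $\eta B^{-\gamma}/2$ to $o_1$. Take all this mass from $o_3$, and call the result $p$. Then $\|p-z\|\le C\eta B^{-\gamma/2}$ and $\psi(p)=\eta B^{-\gamma}/2$. By (2), $p\in K$ for a small constant $\eta$.

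Obtain $q$ by moving the mass of each $v^+$ to $v^-$. Then $f(q)=-\eta B^{-\gamma}/2$, and the default cannot distinguish $p$ from $q$. For probe $v$, (1) gives
$$h_v^2\lesssim B^{-2e_v+e_{b(v)}}=B^{-1-e_{a(v)}}\lesssim g_v(p)/B.$$
If the rival has nonconstant feedback, each of its three signals contains one of $o_1,o_2,o_3$, and every rung has level at least 1. Its squared Hellinger distance is then at most $C(\sum_v\mu_v)^2\lesssim f(p)/B$. Replacing $B$ by a constant multiple gives $\omega(B)\gtrsim B^{-\gamma}$.

**Upper bound on $\omega$** Let $(p,q)$ be as in Definition 3, and suppose the default has gap $y>0$ at $q$. Its gap at $p$ is zero, so $\xi$ and all $\mu_v$ agree at $p$ and $q$. The probes therefore have nonnegative loss at $q$, and $y=-f(q)$.

Put $d_v=p(v^+)-q(v^+)=q(v^-)-p(v^-)$. Since $\sum_vp(v^-)\le\xi/2$,
$$d_\star\ \ge\ y+\xi/2+\sum_vq(v^+).$$
For a rung, this gives $\mu_v=p(v^-)+q(v^+)+d_v\le d_\star+|d_v|$. For a node $u$ of level $\gamma/2$, (2) gives $\mu_u^2\lesssim\psi(p)\le2d_\star$.

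Let $\Lambda\ge1$ be the largest number such that $|d_v|\le\Lambda^{-e_v}$ for all rungs. It is finite because $d_\star>0$. We have shown that $\xi\lesssim\Lambda^{-\gamma}$ and that $\mu_u\lesssim\Lambda^{-e_u}$ for every node $u$. Choose a rung with $|d_v|=\Lambda^{-e_v}$, and apply (1) to the signal of probe $v$ that contains $v^+$:
$$\Lambda^{-2e_v}\lesssim(\mu_v+\mu_{b(v)})\,\frac{\xi+\mu_{a(v)}}B\lesssim\frac{\Lambda^{-e_{a(v)}-e_{b(v)}}}B=\frac{\Lambda^{1-2e_v}}B.$$
Hence $\Lambda\gtrsim B$, and $y\le d_\star\le\Lambda^{-\gamma}\lesssim B^{-\gamma}$.

This realizes every finite exponent in Theorem 2(a) and (b).

## 6 Conclusions and future work

For regular games and ellipsoidal priors, we determined up to logarithmic factors what it costs to rely on a prior that may be wrong. The possible exponents form an infinite family, even though the same games have only two minimax rates.

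Our constants depend on the ellipsoid. A decisive prior has a finite exponent only if it touches a second cell, as happens when its covariance is inflated as far as decisiveness allows. Bounds that are uniform over ellipsoids would describe the approach to this point. It also remains open to remove the logarithmic factors, to treat degenerate games, and to describe $\Gamma\cap(1,2)$ more explicitly.

## A Proof of Theorem 1

### A.1 Preliminaries

The three lemmas of this section adapt standard arguments (see [2, 12]).

**Lemma 4.** *Let $U\subset\Delta$ be open and convex, and let $\mathcal A(U)$ be the set of actions whose cells meet $U$. Any $i,j\in\mathcal A(U)$ are joined by a path of neighbors whose common boundaries meet $U$. If these pairs are locally observable, then for all $p,q\in\Delta$,*
$$|(\ell_i-\ell_j)^\top(p-q)|\lesssim\max_{k\in\mathcal A(U)}h_k(p,q).$$
*In a locally observable game, if $p\in\mathcal C_i$ and $\mathcal C_j\neq\emptyset$, then*
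$$|(\ell_i-\ell_j)^\top(p-q)|\lesssim\max\{h_k(p,q):g_k(p)\le Cg_j(p)\}.\tag{3}$$

*Proof.* A generic segment from $U\cap\operatorname{int}\mathcal C_i$ to $U\cap\operatorname{int}\mathcal C_j$ avoids all cell intersections of dimension below $M-2$. The cells it crosses form the path. Sum the loss differences along the path and use (1).

For (3), Hoffman's bound [14] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. Thus $d=\operatorname{dist}(p,\mathcal C_j)\lesssim g_j(p)$. Take $U$ to be the intersection of $\operatorname{int}\Delta$ with an open ball around $p$ of radius slightly above $d$. Every $k\in\mathcal A(U)$ then has $\operatorname{dist}(p,\mathcal C_k)\le d$, so $g_k(p)\lesssim d$. ∎

**Lemma 5.** *If $g_k(p)+g_k(q)\ge y$ for all $k$, and $\mathbb E_p\sum_th^2_{I_t}(p,q)\le1/64$, then $R_T(p)+R_T(q)\ge Ty/2$.*

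*Proof.* Stop the transcript as soon as the learner selects an action that would raise $\sum_th_{I_t}^2$ above $1/16$, before its feedback is drawn. By Markov's inequality, this happens with probability at most $1/4$ under $p$.

Let $\widetilde{\mathbb P}$ be the law of the stopped transcript when signals are drawn with probabilities proportional to $\sqrt{s(p)s(q)}$. The normalizing constant for action $k$ is $1-h_k^2/2$. For each stopped transcript $\zeta$, with the product taken over completed rounds,
$$\sqrt{\mathbb P_p(\zeta)\mathbb P_q(\zeta)}=\widetilde{\mathbb P}(\zeta)\prod_t(1-h_{I_t}^2/2)\ge\tfrac{31}{32}\widetilde{\mathbb P}(\zeta).$$
The stopped laws therefore have total variation distance at most $\sqrt{1-(31/32)^2}\le1/4$. Hence the sum of $\min\{\mathbb P_p(\zeta),\mathbb P_q(\zeta)\}$ over transcripts that complete all $T$ rounds is at least $1/2$. On each such transcript, the gaps under $p$ and $q$ total at least $Ty$. ∎

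**Lemma 6.** *If $K$ is not decisive, then $V_T(K)\gtrsim\sqrt T$. If $\operatorname{int}K$ meets the common boundary of two neighbors that are not locally observable, then $V_T(K)\gtrsim T^{2/3}$.*

*Proof.* In either case there are neighbors $i,j$ whose common boundary meets $\operatorname{int}K$ (in the first case, by Lemma 4). Pick $z\in\operatorname{int}K$ in the relative interior of that boundary. Near $z$, all other gaps are bounded away from zero.

Choose $u$ with $\sum_mu_m=0$ and $(\ell_i-\ell_j)^\top u\ne0$, and let $p,q=z\pm\lambda u$. For small $\lambda$ we have $p,q\in K$, $g_k(p)+g_k(q)\gtrsim\lambda$ and $h_k^2\lesssim\lambda^2$. Lemma 5 with $\lambda=cT^{-1/2}$ gives the first claim.

In the second case, we can take $u$ orthogonal to all signals of $i$ and $j$. Then $h_k^2\lesssim\lambda^2g_k(p)$ for all $k$. With $\lambda=cT^{-1/3}$, either $R_T(p)>T^{2/3}$ or Lemma 5 applies. ∎

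Taking $K=\Delta$ shows that $V_T\gtrsim\sqrt T$, and that $V_T\gtrsim T^{2/3}$ if the game is not locally observable.

### A.2 A finite system for the modulus

For each core action $i$, fix an interior point $w_i$ of $K\cap\mathcal C_i$. A *contact* is an ordered pair $(i,j)$ with $i$ a core action, $j\ne i$ and $K\cap\mathcal C_i\cap\mathcal C_j\neq\emptyset$. Fix a point $z$ in this intersection, choosing it in $\operatorname{int}E$ if possible.

If $z\in\operatorname{int}E$, call the contact *flat* and put $\psi\equiv1$. Otherwise call it *curved*, and let $\psi$ be a tangent function at $z$ as in Section 2. In both cases (2) holds.

Let $P=\mathcal C_i\cap\{\psi\ge0\}$. On the polytope $P\times\mathcal C_j$, consider these nonnegative functions of $(p,q)$:
$$\delta_s=|s(p-q)|,\quad\sigma_s=s(p+q),\quad G_k=g_k(p),\quad\rho=\|p-z\|,\quad\psi=\psi(p),\quad y=g_i(q).$$
Cut the polytope along all hyperplanes $s(p-q)=0$ and $p_m=z_m$. Every listed function is affine on each of the resulting pieces. Let $v_1,\dots,v_J$ be the vertices of the pieces, and put $v_0=(z,z)$.

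As in tropical geometry, we now replace sums by their largest terms. For $x\in[0,1]^{J+1}$ with $x_0=1$, and a listed function $\phi$, define
$$\phi[x]=\max\{x_r:\phi(v_r)>0\},\qquad\phi^+[x]=\max\{\phi[x],y[x]\},$$
where an empty maximum is 0. For $B>1$, we say that $x$ *solves* $\mathcal S(B)$ if $y[x]>0$ and the following hold:

- **(S1)** $\delta_s[x]=0$ for every signal $s$ of $i$.
- **(S2)** $\delta_s[x]^2\le G_k^+[x]\,\sigma_s^+[x]/B$ for every $k\ne i$ and every signal $s$ of $k$.
- **(S3)** $\rho[x]^2\le\psi^+[x]$.

Solutions are closed under coordinatewise maxima and increasing limits. So if there is a solution, there is a greatest one. The substitution $x_r=B^{-e_r}$ turns the system into one that does not involve $B$. Hence the greatest solution has the form $x_r=B^{-e_r}$, with $e_r\in[0,\infty]$ independent of $B$.

For this solution, define $\gamma_{ij}$ and $\tau\le\gamma_{ij}$ by
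$$y[x]=B^{-\gamma_{ij}},\qquad\psi^+[x]=B^{-\tau}.$$
If there is no solution, put $\gamma_{ij}=\infty$. Let $\gamma$ be the minimum of $\gamma_{ij}$ over all contacts, or $\infty$ if there are none.

**Lemma 7.** *Let $\gamma_{ij}<\infty$, let $B>1$, and let $x$ be the greatest solution. There are $p\in K\cap\mathcal C_i$ and $q\in\Delta$ such that:*

*(i) $h_k^2(p,q)\lesssim g_k(p)/B$ for all $k$.*

*(ii) $(\ell_i-\ell_j)^\top q\gtrsim B^{-\gamma_{ij}}$, and $g_k(p)\gtrsim G_k^+[x]\ge B^{-\gamma_{ij}}$ for all $k\ne i$.*

*(iii) $\operatorname{dist}(q,\mathcal C_j)\lesssim B^{-\gamma_{ij}}$ and $\psi(p)\gtrsim B^{-\tau}$. Moreover, $E$ contains the ball of radius $cB^{-\tau}$ around $p$.*

*Proof.* Write $Y=y[x]$. For small constants $\eta,\eta'$, put
$$(p,q)=v_0+\eta\sum_{r\ge1}x_r(v_r-v_0)+\eta\eta'Y\big((w_i,w_i)-v_0\big).$$
This is a convex combination with weight at least $1/2$ on $v_0$. Thus $p\in P$, $q\in\Delta$ and $\operatorname{dist}(q,\mathcal C_j)\lesssim Y$.

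We have $(\ell_i-\ell_j)^\top q\ge\eta(c-C\eta')Y$. Fix $\eta'$ so that the bracket is positive. At $w_i$, the function $\psi$, all signals and all gaps $g_k$ with $k\ne i$ are positive. Therefore
$$\psi(p)\ge c\eta\,\psi^+[x],\qquad s(p+q)\ge c\eta\,\sigma_s^+[x],\qquad g_k(p)\ge c\eta\,G_k^+[x]\quad(k\ne i).$$

By the triangle inequality and (S3),
$$\|p-z\|^2\le C\eta^2(\rho[x]+Y)^2\le4C\eta^2\psi^+[x].$$
Fix $\eta$ so small that $C_E\|p-z\|^2\le\psi(p)/2$. The function $\psi-C_E\|\cdot-z\|^2$ is Lipschitz on bounded sets, so (2) gives the ball in (iii). In particular, $p\in K$.

Finally, $|s(p-q)|\lesssim\delta_s[x]$. Part (i) now follows from (1), (S1) and (S2). ∎

Global observability and Lemma 7 give $B^{-\gamma_{ij}}\lesssim(\ell_j-\ell_i)^\top(p-q)\lesssim B^{-1/2}$. Hence $\gamma\ge1/2$.

In a locally observable game, (3) gives $g_j(p)\le(\ell_j-\ell_i)^\top(p-q)\lesssim\sqrt{g_j(p)/B}$, so $g_j(p)\lesssim1/B$. By (ii), such games satisfy
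$$\gamma\ge1,\qquad\text{and}\qquad e_r\ge1\ \text{ whenever }G_j(v_r)>0.\tag{4}$$

**Lemma 8.** *There is a constant $B_0$ such that the following holds for $B\ge B_0$ and $\varepsilon\ge0$. If $p\in K$ and $q\in\Delta$ satisfy $h_k^2(p,q)\le g_k(p)/B+\varepsilon^2$ for all $k$, then every core action $i$ satisfies*
$$g_i(q)\lesssim B^{-\gamma}+\varepsilon+g_i(p)+\sqrt{g_i(p)/B}.$$

*Proof.* First suppose that $p\in\mathcal C_i$. Let $j$ be optimal at $q$. We may assume $j\ne i$.

If $(i,j)$ is not a contact, then $g_j\ge c$ on the compact set $K\cap\mathcal C_i$. Global observability gives $c\le(\ell_j-\ell_i)^\top(p-q)\lesssim B^{-1/2}+\varepsilon$. For large $B_0$, this forces $\varepsilon\gtrsim1$, and the claim follows.

If $(i,j)$ is a contact, write $(p,q)$ as a convex combination of the vertices of one piece. Let $x_r$ be the weight of $v_r$, with weight zero for the other vertices, and set $x_0=1$. Every listed function satisfies $\phi(p,q)\lesssim\phi[x]$. Those that vanish at $v_0$, which include $\delta_s$, $\rho$ and $y$, also satisfy $\phi[x]\lesssim\phi(p,q)$. By (1) and (2), there is a constant $C_1\ge1$ such that, for every $k$ and every signal $s$ of $k$,
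$$\delta_s[x]^2\le C_1\big(G_k[x]\sigma_s[x]/B+\varepsilon^2\big),\qquad\rho[x]^2\le C_1\psi[x].$$

Let $Y=y[x]$. If $Y^2\le2C_1\varepsilon^2$, we are done. Otherwise, define $x'$ by $x_0'=1$ and, for $r\ge1$,
$$x'_r=\begin{cases}x_r/C_1&\text{if }x_r\ge Y,\\0&\text{otherwise.}\end{cases}$$
Then $y[x']=Y/C_1$, and $\phi^+[x']\ge\phi[x]/C_1$ for every listed $\phi$. So $x'$ satisfies (S3).

If $\delta_s[x']>0$, then $\delta_s[x]\ge Y$, and hence $\delta_s[x]^2\le2C_1G_k[x]\sigma_s[x]/B$. This is impossible for $k=i$, because $G_i\equiv0$. For $k\ne i$, it gives (S2) with $B/(2C_1)$ in place of $B$. Taking $B_0>2C_1$, we conclude that $x'$ solves $\mathcal S(B/(2C_1))$. Comparing with the greatest solution gives $g_i(q)\lesssim Y\lesssim B^{-\gamma}$.

For general $p\in K$, put $\lambda=g_i(p)/\min_{k\ne i}g_k(w_i)$. The claim is trivial if $\lambda\ge1$. Otherwise let $(p',q')=(1-\lambda)(p,q)+\lambda(w_i,w_i)$. Then $p'\in K\cap\mathcal C_i$, and convexity gives
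$$h_k^2(p',q')\le h_k^2(p,q)\le g_k(p')/B+\varepsilon^2+C\lambda/B.$$
Apply the first case to $(p',q')$, and use $g_i(q)\le g_i(q')+C\lambda$. ∎

Lemma 7, applied with a constant multiple of $B$, and Lemma 8, applied with $\varepsilon=0$, show that $\omega(B)\asymp B^{-\gamma}$ for large $B$.

### A.3 Regret

**Lower bound** Clearly $W_T(B)\ge V_T$. If $\gamma<\infty$, apply Lemma 7 to a minimizing contact, with a large constant multiple of $B$. We obtain $p\in K$ and $q\in\Delta$ such that, for all $k$,
$$h_k^2(p,q)\le\frac{g_k(p)}{64B},\qquad g_k(p)+g_k(q)\gtrsim B^{-\gamma}.$$
Lemma 5 applies to every learner with $R_T(p)\le B$. Hence $W_T(B)\gtrsim TB^{-\gamma}$.

**Upper bound** If $B\ge V_T$, or if the second case of Lemma 6 holds, then $V_T\lesssim B$ and the prior-free learner suffices. So assume that $B<V_T$ and that all neighbors whose common boundary meets $\operatorname{int}K$ are locally observable.

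Run Algorithm 1 with $A=8\beta NB_1$, where $B_1=C_0B$ and $C_0\ge B_0$ is a large constant. The triangle inequality and $h_k^2\le2$ give
$$h_k^2(p,q)\le\frac{8\beta}{n_k+1}\qquad\text{for all }p,q\in D_t.\tag{5}$$

*A feasible action exists whenever $K_t\neq\emptyset$.* If $K$ is decisive, its core action is always feasible. Otherwise $B\gtrsim\sqrt T$ by Lemma 6. Let $i$ be the least-played action in $\mathcal A(K_t)$, which is a core action, and pick $p'\in K_t\cap\mathcal C_i$. For any $p\in K_t$ with optimal action $j$, Lemma 4 and (5) give
$$g_i(p)\le(\ell_i-\ell_j)^\top(p-p')\lesssim\sqrt{\beta/(n_i+1)}.$$
Thus $(n_i+1)g_i(p)\le C\sqrt{\beta T}\le A$ when $C_0$ is large.

*The confidence sets are valid.* With $n$ samples from a distribution $\nu$ on at most $M$ symbols, there are at most $(n+1)^M$ empirical distributions. Each such $\hat\nu$ has probability at most $e^{-n\,\mathrm{KL}(\hat\nu\|\nu)}$ [15, Section 11.1]. The squared Hellinger distance is at most the KL divergence. A union bound over actions and sample sizes therefore shows that $p^*\in D_t$ for all $t$, with probability at least $1-1/T$. The failure event adds $O(1)$ to the regret before any switch, so we work on its complement.

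*Regret when the prior is right.* If $p^*\in K$, then $p^*$ lies in the closure of every $K_t$. The algorithm never switches, and each action contributes at most $A$. The regret is at most $NA+O(1)\lesssim B\log T$.

*Regret for arbitrary $p^*$.* The rounds after a switch cost at most $2V_T$ in expectation. Consider a round $t$ before the switch in which action $i$ is played for the $n$-th time.

For each $k$ that violates the first feasibility condition, choose $p^k\in K_t$ with $(n_k+1)g_k(p^k)>A$. For the other actions, choose $p^k\in K_t$ arbitrarily. Let $p\in K_t$ be the average of $p^1,\dots,p^N$.

Since $i$ is feasible, the affine function $\phi_k(u)=(\ell_k-\ell_i)^\top u+A/n$ satisfies $0\le g_k\le\phi_k\le g_k+A/n$ on $K_t$. Therefore
$$g_k(p^k)\le\phi_k(p^k)\le N\phi_k(p)\le N\big(g_k(p)+A/n\big).$$
Every action $k$ violates the first condition, or has $n_k\ge m$, or is feasible and so has $n_k+1\ge n$. In all three cases,
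$$\frac1{n_k+1}\le\frac{Ng_k(p)}A+\frac Nn+\frac1m.$$
Put $\varepsilon^2=8\beta N(1/n+1/m)$. By (5) and the feasibility of $i$,
$$h_k^2(p,p^*)\le g_k(p)/B_1+\varepsilon^2\ \text{ for all }k,\qquad g_i(p)\le A/n\le B_1\varepsilon^2.$$

If $i$ is a core action, Lemma 8 gives
$$g_i(p^*)\lesssim B^{-\gamma}+\varepsilon+A/n.\tag{6}$$
At the last play of $i$ before the switch, this bounds its total contribution by
$$n\,g_i(p^*)\lesssim TB^{-\gamma}+\sqrt\beta\,\big(\sqrt T+T/\sqrt m\big)+A\lesssim TB^{-\gamma}+V_T\log T.$$

If $i$ is not a core action, there are three cases.

- If the game is not locally observable, then $n\le m\lesssim V_T$.
- If $\mathcal C_i=\emptyset$, then $g_i\gtrsim1$, so $n\lesssim A\lesssim V_T\log T$.
- Otherwise, let $i_0$ be a core action that is optimal at $p$. Then
$$g_i(p^*)=g_{i_0}(p^*)+g_i(p)+(\ell_i-\ell_{i_0})^\top(p^*-p).$$
The first term is $O(B^{-\gamma}+\varepsilon)$ by Lemma 8, and the last is $O(\varepsilon)$ by (3). So (6) holds again.

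Summing over the actions completes the proof. ∎

## B Proof of Theorem 2

Section 5.2 realizes all the finite exponents claimed. A prior in the interior of a cell has no contacts, so it realizes $\gamma=\infty$. It remains to prove the restrictions on $\gamma$. Assume $\gamma<\infty$, fix a contact with $\gamma_{ij}=\gamma$, and let $x_r=B^{-e_r}$ be its greatest solution.

### B.1 The scale set by curvature

**Lemma 9.** *Suppose the contact is curved. If $K$ is decisive or $\gamma\le1$, then $\tau=\gamma$.*

*Proof.* If a point of $P$ had $g_j=0$ and $\psi>0$, the segment from $z$ to that point would enter $\operatorname{int}E$ inside $\mathcal C_i\cap\mathcal C_j$. The contact would then be flat. Checking the vertices of $P$ therefore gives $\psi\lesssim g_j$ on $P$.

Suppose $\tau<\gamma$. Put $\theta=B^{-\tau}$, take $(p,q)$ from Lemma 7, and let $B$ be large. Then $g_j(p)\gtrsim\psi(p)\gtrsim\theta$. Fix $u\in\operatorname{int}\mathcal C_j$, and put
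$$(p',q')=(1-\kappa\theta)(p,q)+\kappa\theta\,(u,u).$$
For a small constant $\kappa$, we have $g_j(p')>0$, and Lemma 7(iii) shows that both $p'$ and $2p'-p$ lie in $K$. Let $i'$ be a core action that is optimal at $p'$. Then $i'\ne j$, and
$$g_{i'}(q')\ge(\ell_{i'}-\ell_j)^\top q'\ge\kappa\theta\,g_{i'}(u)-CB^{-\gamma}\gtrsim\theta.$$
Convexity gives $h_k^2(p',q')\lesssim g_k(p)/B$ for all $k$.

If $K$ is decisive, each $g_k$ is affine and nonnegative on $K$, so $g_k(p)\le2g_k(p')$. Lemma 8 with $\varepsilon=0$ then yields $\theta\lesssim B^{-\gamma}$, a contradiction.

In general, $g_k(p)\le g_k(p')+C\theta$. Lemma 8 then yields $\theta\lesssim B^{-\gamma}+\sqrt{\theta/B}$, which is a contradiction when $\tau<\gamma\le1$. ∎

### B.2 Tight constraints

Suppose $e_r\notin\{0,\tau/2,\infty\}$, so that $0<x_r<1$. Constraint (S1) does not involve $x_r$, since $x_r>0$. A small increase of $x_r$ preserves (S3), since either $\rho(v_r)=0$ or $x_r^2<\psi^+[x]$. No right-hand side decreases when $x_r$ increases.

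By maximality, some instance of (S2) must block the increase. That is, for some $k$ and some signal $s$ of $k$,
$$x_r=\delta_s[x],\qquad2e_r=1+a+b,\qquad\text{where }B^{-a}=G_k^+[x],\quad B^{-b}=\sigma_s^+[x].\tag{7}$$
Both $a$ and $b$ lie in $\{e_0,\dots,e_J\}\cap[0,\gamma]$. Note that (7) applies to any index with $e_r=\gamma$, and such an index exists.

**Parts (a) and (b)** Let $K$ be decisive. The contact is curved, since otherwise $\mathcal C_j$ would meet $\operatorname{int}K$. Hence $\tau=\gamma$ by Lemma 9.

Let $X$ be the set of values $e_r$ in $(\gamma/2,\gamma]$. If the game is locally observable, keep only the values that are at least 1. By (4), $\gamma\in X$ in both cases. We show that $X$ is a ladder.

Take $e_r\in X$, with $k,s,a,b$ as in (7). Suppose that one of $a,b$, call it $e$, is not in $X\cup\{0,\gamma/2\}$. Let $\phi\in\{G_k,\sigma_s\}$ be the corresponding function. Since $0<e<\gamma$, we have $\phi(v_0)=0$, and there is a vertex $v_{r'}=(p,q)$ with $\phi(v_{r'})>0$ and $e_{r'}=e$.

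Every value $e_{r'}\le\gamma$ outside $X$ is smaller than all elements of $X$. So $x_{r'}>x_r=\delta_s[x]$, which forces $s(p)=s(q)$. For either choice of $\phi$, it follows that $\phi(p,p)>0=\phi(z,z)$. Hence $p\ne z$, and (S3) gives $e\ge\gamma/2$.

The only remaining possibility is that the game is locally observable and $\gamma/2<e<1$. Then (4) gives $g_j(p)=0$, so $(p,p)\in P\times\mathcal C_j$. Write $(p,p)$ as a convex combination, with positive weights, of vertices of one piece. All the functions $\delta_{s'}$ vanish at these vertices, and at least one of them, $v_{r''}$, has $\phi(v_{r''})>0$.

The coordinate $x_{r''}$ appears on no left-hand side of (S1) or (S2), and (S3) allows it to be as large as $B^{-\gamma/2}$. Maximality gives $B^{-e}=\phi^+[x]\ge x_{r''}\ge B^{-\gamma/2}$, a contradiction.

Thus $X$ is a ladder. So $\gamma\in\Gamma$, and $\gamma\in\Gamma_1$ in the locally observable case.

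**Part (c)** Here $B\gtrsim\sqrt T$ by Lemma 6. In a locally observable game, (4) gives $TB^{-\gamma}\lesssim\sqrt T\lesssim V_T$. In any other game with $\gamma\ge2/3$, we have $TB^{-\gamma}\lesssim T^{2/3}\lesssim V_T$.

Suppose finally that $\gamma<2/3$. A flat contact has $\tau=0$, and a curved one has $\tau=\gamma$ by Lemma 9. By (7), every positive $e_r$ is therefore at least $\min\{1/2,\gamma/2\}=\gamma/2$. Now write $2\gamma=1+a+b$ as in (7). If $a+b>0$, then $2\gamma\ge1+\gamma/2$, which contradicts $\gamma<2/3$. Hence $\gamma=1/2$. ∎

## C Proof of Proposition 3

**Rationality** List the elements of a ladder as a positive vector $x$. Their representations give $x=\frac12\mathbf 1+Qx$ for a nonnegative rational matrix $Q$. Since $Qx\le(1-\frac1{2\gamma})x$, the spectral radius of $Q$ is below 1. Thus $x=\frac12(I-Q)^{-1}\mathbf 1$ is rational.

**Tops below one** Let $\gamma<1$. If $a$ and $b$ were both positive, we would have $x\ge(1+\gamma)/2>\gamma$. So every element of the ladder has the form $x=(1+a)/2$, that is, $1-a=2(1-x)$, with $a<x$.

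Descending from $\gamma$, we reach $0$ or $\gamma/2$ after some number $k\ge1$ of steps. Hence $2^k(1-\gamma)$ equals $1$ or $1-\gamma/2$. This gives
$$\gamma=1-\frac1{2^k}\qquad\text{or}\qquad\gamma=1-\frac1{2^{k+1}-1}.$$
Conversely, for these values of $\gamma$, the first $k$ terms of the descent are at least $1/2>\gamma/2$, so they form a ladder.

**The start of $\Gamma_1$** The sets $\{1\}$ and $\{1,\frac43\}$ are ladders, because $1=(1+1+0)/2$ and $\frac43=(1+1+\frac23)/2$.

Suppose a ladder in $[1,\infty)$ has top $\gamma>1$. In the representation of $\gamma$, we have $a+b=2\gamma-1>\gamma$. So $a$ and $b$ are both positive, and they are not both equal to $\gamma/2$. Thus $2\gamma-1\ge1+\gamma/2$, which gives $\gamma\ge4/3$.

**Rational tops from two onward** Let $\gamma\ge2$ be rational with denominator $D$, and put $X=(\gamma/2,\gamma]\cap\frac1{2D}\mathbb Z$. For $x\ge(\gamma+1)/2$, take $a=b=x-\frac12$, which lies in $X\cup\{\gamma/2\}$. For smaller $x$, take $b=0$ and $a=2x-1$. Then $a\in(\gamma-1,\gamma)$, so $a\in X$ because $\gamma-1\ge\gamma/2$. Hence $X$ is a ladder contained in $[1,\infty)$. ∎
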